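\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\def\qed{\hfill$\Box$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{\bf Robust Continua of Equilibria in Competitive\\ Bivirus SIS Spread over Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns two competing viruses that spread over $n$ population nodes through pairwise and higher-order interactions. Gracy et al.~\cite{gracy} showed that this susceptible-infected-susceptible (SIS) model has finitely many coexistence equilibria when its $2n$ healing rates, or its pairwise weights, are generic. We ask how much of this genericity is needed. Generic infection rates are not enough. Let one virus spread around a ring, each node being infected by its two neighbors separately and jointly, and let the other mix homogeneously. For every $n\geq7$ there is then a continuum of coexistence equilibria for an open set of infection rates and node-independent healing rates. The cause is that the equilibrium equations form an integrable recurrence. A second family, also with directed hyperedges and a different hypergraph for each virus, has coexistence sets of dimension at least $\lfloor n/7\rfloor$. It also shows that seven nongeneric nodes can destroy finiteness, even if all other parameters are generic. Conversely, for $n\geq2$, one nongeneric node never does, and a single generic infection rate makes all but finitely many coexistence equilibria unstable.
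\end{abstract}

\section{Introduction}
Compartmental models on networks are a standard description of how diseases, opinions and products move between populations. In the susceptible-infected-susceptible (SIS) model, recovery gives no immunity, so an infection can settle at an endemic level. In the competitive bivirus model, two infections circulate and no individual carries both \cite{liu,ye,anderson}. Transmission may also require simultaneous contact with several infected individuals. Such higher-order interactions (HOI) are encoded by a hypergraph, and they produce multistability even for one virus \cite{iacopini,cisneros,arruda}. The bivirus model with HOI was introduced in \cite{cui} and analyzed further in \cite{gracy}.

Finiteness of the set of equilibria is a basic ingredient of this theory. It enters the convergence results of \cite{ye,gracy} and the counting results of \cite{anderson}. It can fail: pairwise models with lines of coexistence equilibria appear in \cite{liu,ye}, and related continua for three viruses in \cite{trivirus}. Each of these examples rests on an exact equality that ties the parameters of one virus to those of another. Generic finiteness was proved for the pairwise model in \cite{ye,anderson}. With HOI, \cite[Theorem~1]{gracy} states that the coexistence equilibria are finite in number, and have nonsingular Jacobians, for almost all values of the $2n$ healing rates, or for almost all pairwise weights.

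These theorems perturb every node separately. In many studies, including the simulations in \cite{gracy}, the hypergraph has unit weights, all nodes heal at the same rate, and only the scalar infection rates vary. Such a family has measure zero, so the theorems are silent about it. The known examples suggest that this is a technicality, and that generic rates should give finiteness by breaking the tie between the viruses. We show that they do not. Our contributions are the following.
\begin{enumerate}[label=\roman*)]
\item We study a system with unit weights in which virus~1 spreads around a ring and virus~2 mixes homogeneously. For all rates, every nonuniform boundary equilibrium lies on a closed curve of equilibria, and every nonuniform coexistence equilibrium is unstable and has a singular Jacobian; see Theorem~\ref{thm:ring}.
\item For every $n\geq7$, this system has a continuum of coexistence equilibria for an open set of rates. The same holds for almost all normalized rates in an explicit part of the tristable regime of \cite{gracy}, once $n$ exceeds a bound that depends on those rates; see Theorem~\ref{thm:coexist}.
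\item We bound the least $N$ such that generic healing rates at any $N$ nodes guarantee finitely many coexistence equilibria. By \cite{gracy}, $N\leq n$. We prove that $n-6\leq N\leq n-1$ for $n\geq7$. The largest dimension of a coexistence set that persists on an open set of rates lies between $\lfloor n/7\rfloor$ and $n-1$; see Theorems~\ref{thm:seven} and~\ref{thm:upper} and Corollary~\ref{cor:count}.
\end{enumerate}
Our constructions use directed hyperedges and a different hypergraph for each virus, both of which are allowed in \cite{cui,gracy}.

The key observation is that the equilibrium equations on the ring define a Quispel--Roberts--Thompson (QRT) map \cite{qrt,duistermaat}, with the Lyness recurrence \cite{gasull} as a limiting case. It is classical that periodic points of integrable maps fill whole curves, as in Poncelet's porism \cite{veselov,duistermaat}. Conserved quantities have also been used to design lattice field equations with continuous families of static solutions \cite{kevrekidis,barashenkov}. We borrow these ideas. What appears to be new is that the SIS equations have this structure for all rates, and that the resulting families survive the coupling to a second virus and to further nodes.

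\medskip\noindent\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, and $\zero$, $\one$ for the vectors of zeros and ones. Vector inequalities are entrywise, and $\gg$ means strict inequality in every entry. The mean of the entries of $x$ is $\langle x\rangle$. The largest real part of an eigenvalue of $M$ is $s(M)$. A Metzler matrix is a square matrix with no negative off-diagonal entry.

\section{Problem Formulation}
\subsection{Model}
Let $x_i$ and $y_i$ be the fractions of node $i\in[n]$ infected with virus~1 and virus~2. The model of \cite{gracy} is
\begin{equation}\label{eq:model}
\dot x_i=-\delta_i^1x_i+(1-x_i-y_i)F_i(x),\qquad
\dot y_i=-\delta_i^2y_i+(1-x_i-y_i)H_i(y),
\end{equation}
where
\[
F_i(x)=\beta_1^1(A^1x)_i+\beta_2^1\,x^\top B_i^1x,\qquad
H_i(y)=\beta_1^2(A^2y)_i+\beta_2^2\,y^\top B_i^2y .
\]
The superscript $k\in[2]$ on these parameters labels the virus. The $\delta_i^k$ are healing rates, and $\beta_1^k,\beta_2^k$ are the pairwise and HOI infection rates. The matrices $A^k=[a_{ij}^k]$ and $B_i^k=[b_{ij\ell}^k]$ hold the weights of the edges and hyperedges. The following assumption is in force throughout.

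\begin{assumption}\label{as}
For all $i$ and $k$, we have $\delta_i^k>0$, $\beta_1^k>0$ and $\beta_2^k\geq0$, the matrices $A^k$ and $B_i^k$ are nonnegative, and $A^k$ is irreducible.
\end{assumption}

The state space is $\mathcal D=\{(x,y):x\geq\zero,\ y\geq\zero,\ x+y\leq\one\}$. At an equilibrium in $\mathcal D$ we have $x+y\ll\one$, and each of $x,y$ is either zero or $\gg\zero$ \cite[Lemma~1]{gracy}. It is a \emph{boundary} equilibrium if exactly one of $x,y$ is zero, and a \emph{coexistence} equilibrium if neither is. We denote the set of coexistence equilibria by $\mathcal E$ and the Jacobian of \eqref{eq:model} by $J$.

\subsection{Problem Statements}
We address three questions about system~\eqref{eq:model}.
\begin{enumerate}[label=\roman*)]
\item\label{q1} For fixed weights and node-independent healing rates, is $\mathcal E$ finite for almost all infection and healing rates?
\item\label{q2} At how many nodes must the healing rates be generic for $\mathcal E$ to be finite?
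\item\label{q3} Which finiteness property survives if only one infection rate is generic?
\end{enumerate}

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:reduce}
Let $x\in[0,1]^n$ and $y\geq\zero$, and put $\tau_i=\delta_i^1(1+H_i(y)/\delta_i^2)$. Then $(x,y)$ is an equilibrium in $\mathcal D$ if and only if, for all $i$,
\begin{equation}\label{eq:reduce}
y_i=\frac{(1-x_i)H_i(y)}{\delta_i^2+H_i(y)},\qquad \tau_ix_i=(1-x_i)F_i(x).
\end{equation}
\end{lemma}
\noindent\textit{Proof:} The first equation is $\dot y_i=0$. It gives $1-x_i-y_i=(1-x_i)\delta_i^1/\tau_i\geq0$, which turns $\dot x_i=0$ into the second.\qed

\begin{lemma}\label{lem:perron}
If $s(J)=0$ at a coexistence equilibrium, then the left kernel of $J$ is spanned by a vector whose first $n$ entries are positive.
\end{lemma}
\noindent\textit{Proof:} The two diagonal blocks of $J$ are irreducible Metzler matrices. The other blocks are $-\diag(F_i)$ and $-\diag(H_i)$, with all $F_i,H_i>0$. Conjugation by $\diag(I,-I)$ therefore makes $J$ an irreducible Metzler matrix, and the Perron--Frobenius theorem applies.\qed

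We also need some standard facts. Any set defined by polynomial equations, inequalities and quantifiers over the reals, such as $\mathcal E$, is semialgebraic.

\begin{lemma}\cite[Chapter~2]{bcr}\label{lem:sa}
A semialgebraic set is a finite union of connected smooth semialgebraic manifolds, and its dimension is the largest of their dimensions. Semialgebraic maps do not increase dimension. The zero set of a nonzero polynomial on $\mathbb R^n$ has dimension at most $n-1$.
\end{lemma}
In particular, a discrete semialgebraic set is finite. An infinite one contains a smooth arc, which is what we mean by a \emph{continuum}.

\section{An integrable recurrence}
Both of our constructions lead to the recurrence
\begin{equation}\label{eq:rec}
\tau z_i=(1-z_i)\Big(c+\frac a2(z_{i-1}+z_{i+1})+b\,z_{i-1}z_{i+1}\Big),
\end{equation}
whose parameter $\gamma=(\tau,a,b,c)$ satisfies $\tau,b>0$, $a,c\geq0$ and $a+c>0$. The constant solutions are the roots of
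\[
\psi(z)=(1-z)(c+az+bz^2)-\tau z .
\]
We call $\gamma$ \emph{admissible} if $\psi$ has real roots $0\leq\xi_-<\xi\leq\xi_+<1$. In that case the linearization of \eqref{eq:rec} at $\xi$ is $e_{i-1}+e_{i+1}=2\kappa e_i$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{\tau}{(1-\xi)^2(a+2b\xi)} .
\end{equation}

Put $\alpha=a/(2b)$ and $w_i=(z_i+\alpha)/(1+\alpha)$. The large bracket in \eqref{eq:rec} equals $c-b\alpha^2+b(1+\alpha)^2w_{i-1}w_{i+1}$, and $1-z_i=(1+\alpha)(1-w_i)$. Hence the right side of \eqref{eq:rec} minus the left side is
\begin{equation}\label{eq:resid}
b(1+\alpha)^3(1-w_i)\big(w_{i-1}w_{i+1}-g(w_i)\big),\qquad g(w)=\frac{Qw-R}{1-w},
\end{equation}
for constants $Q,R$ that depend smoothly on $\gamma$. So \eqref{eq:rec} is the iteration of $T(w,w')=(w',g(w')/w)$.

Let $\gamma$ be admissible, and let $w_-<w_*\leq w_+<1$ correspond to $\xi_-,\xi,\xi_+$. We have $w_->0$ because $a+c>0$. Evaluating \eqref{eq:resid} on constant sequences gives
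\begin{equation}\label{eq:cubic}
(1-w)\big(g(w)-w^2\big)=w^3-w^2+Qw-R=(w-w_-)(w-w_*)(w-w_+).
\end{equation}
Thus $Q,R>0$ and $g(w_\pm)=w_\pm^2$, and $g$ is positive and increasing on $[w_-,w_+]$. In the coordinates $v_i=\log(w_i/w_*)$ the recurrence reads
\begin{equation}\label{eq:log}
v_{i-1}+v_{i+1}=f(v_i),\qquad f(v)=\log\big(g(w_*e^v)/w_*^2\big).
\end{equation}
Here $f(0)=0$ and $f'(0)=2\kappa$, and for $w=w_*e^v\in[w_-,w_+]$,
\begin{equation}\label{eq:slope}
f'(v)=\frac{Qw}{Qw-R}+\frac{w}{1-w}>1 .
\end{equation}
By \eqref{eq:cubic}, $g'(w_*)\leq2w_*$, with equality only if $w_*=w_+$. Therefore $\frac12<\kappa\leq1$, and $\kappa=1$ exactly when $\xi=\xi_+$.

The QRT invariant of $T$ is the symmetric function
\[
K(w,t)=-wt+(1-Q)(w+t)+Q\Big(\frac wt+\frac tw\Big)+(Q^2-R)\Big(\frac1w+\frac1t\Big)-\frac{QR}{wt}.
\]
Collecting powers of $t$, with $\mu(w)=(w+Q)(1-w)/w>0$, we find
\begin{equation}\label{eq:K}
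K(w,t)=\mu(w)\Big(t+\frac{g(w)}t\Big)+(1-Q)w+\frac{Q^2-R}{w}.
\end{equation}
Consequently every sequence in $(0,1)$, whether a solution or not, satisfies
\begin{equation}\label{eq:identity}
K(w_i,w_{i+1})-K(w_{i-1},w_i)=\mu(w_i)\,\frac{w_{i+1}-w_{i-1}}{w_{i-1}w_{i+1}}\,\big(w_{i-1}w_{i+1}-g(w_i)\big).
\end{equation}
Along a solution, $K(w_i,w_{i+1})$ is thus a constant, which we call the \emph{level} of the solution.

\begin{lemma}\label{lem:K}
Let $\gamma$ be admissible. Put $K_0(w)=K(w,w)$, $h^*=\min\{K_0(w_-),K_0(w_+)\}$ and $\mathcal S=[w_-,w_+]^2$.
\begin{enumerate}[label=\roman*)]
\item $K_0$ is strictly decreasing on $[w_-,w_*]$ and strictly increasing on $[w_*,w_+]$.
\item $K(w_\pm,t)\geq K_0(w_\pm)$ for $t>0$, with equality only at $t=w_\pm$. In particular, $K\geq h^*$ on the boundary of $\mathcal S$.
\item $T$ maps $\mathcal U=\{(w,w')\in\mathcal S:K(w,w')\leq h^*\}$ into itself.
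\item Consider a solution in $[w_-,w_+]$ with level $h$. If $w_i$ is the largest or the smallest of $w_{i-1},w_i,w_{i+1}$, then $K_0(w_i)\geq h$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} By symmetry and \eqref{eq:K}, $K_0'(w)=2\mu(w)(1-g(w)/w^2)$, so i) follows from \eqref{eq:cubic}. For $w\in[w_-,w_+]$, the function $K(w,\cdot)$ is strictly convex on $(0,\infty)$, with its minimum at $\sqrt{g(w)}\in[w_-,w_+]$. This gives ii). Since $K(w,w_\pm)\geq h^*$, it also gives $K(w,t)>h^*$ for $t\notin[w_-,w_+]$. As $T$ preserves $K$, iii) follows. Finally, \eqref{eq:K} yields $K(w_i,t)-h=\mu(w_i)(t-w_{i-1})(t-w_{i+1})/t$, and $t=w_i$ gives iv).\qed

We can now state the porism.

\begin{prop}\label{prop:porism}
Suppose that \eqref{eq:rec} has a nonconstant $L$-periodic solution $z$ with values in $(0,1)$. Then $\gamma$ is admissible and $L\geq7$. Moreover, $z$ lies on a smooth closed curve in $(0,1)^L$ of $L$-periodic solutions with the same $\gamma$.
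\end{prop}
\noindent\textit{Proof:} Choose an index at which $z$ is maximal and some neighbor is strictly smaller. There \eqref{eq:rec} gives $\psi(\max z)>0$. Likewise $\psi(\min z)<0$. Since $\psi(0)\geq0>\psi(1)$, the roots satisfy
\[
0\leq\xi_-<\min z<\xi<\max z<\xi_+<1 ,
\]
so $\gamma$ is admissible.

The differences $\epsilon_i=v_{i+1}-v_i$ sum to zero over a period and are not all zero. They satisfy $\epsilon_{i-1}+\epsilon_{i+1}=f(v_{i+1})-f(v_i)$. By \eqref{eq:slope} and the spectrum of the $L$-cycle,
\[
\sum_i\epsilon_i^2<\sum_i\epsilon_i(\epsilon_{i-1}+\epsilon_{i+1})\leq2\cos(2\pi/L)\sum_i\epsilon_i^2 .
\]
Hence $L\geq7$.

Let $h$ be the level of $z$. Lemma~\ref{lem:K}~i) and iv), applied at the maximum and the minimum, give $h<h^*$. So $\{K=h\}\cap\mathcal S$ is a compact subset of the interior of $\mathcal S$. A critical point $(w,t)$ of $K$ in that interior satisfies $t^2=g(w)$ and $w^2=g(t)$. As $g$ is increasing, this forces $w=t=w_*$. It follows that $(w_*,w_*)$ is the only minimizer of $K$ on $\mathcal S$. Thus $h>K_0(w_*)$, and the level set contains no critical point. Its component $\Gamma$ through $(w_0,w_1)$ is therefore a smooth closed curve.

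In the coordinates \eqref{eq:log}, $\Gamma$ is a single orbit of the Hamiltonian flow of $K$. In the same coordinates $T$ has Jacobian determinant $1$ and preserves $K$, so it commutes with that flow. Since $T^L$ fixes one point of $\Gamma$, it fixes all of them. By Lemma~\ref{lem:K}~ii) and iii), the corresponding solutions take values in $(\xi_-,\xi_+)$.\qed

For coexistence equilibria, $\gamma$ depends on the solution itself, so Proposition~\ref{prop:porism} is not enough. We will instead construct one equilibrium for each value of a phase. If $\xi_-\leq z_0<\xi<z_1$, the \emph{phase} of $z$ is $\arctan(v_0/v_1)\in(-\pi/2,0)$. The next result says that, at a prescribed phase, periodicity costs one scalar equation rather than two.

\begin{prop}\label{prop:shoot}
Fix integers $L$ and $p$ with $1\leq p\leq L/2$, and fix $\theta\in(-\pi/2,0)$. There are continuous real functions $G,Z_0,Z_1,\dots$ of an admissible $\gamma$ and of $r\in[0,1]$ with the following properties.
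\begin{enumerate}[label=\roman*)]
\item The sequence $Z_i$ takes values in $[\xi_-,\xi_+]$, solves \eqref{eq:rec} for $i\geq1$, and has $Z_0\leq\xi\leq Z_1$.
\item If $r=0$, then every $Z_i$ equals $\xi$, and $G$ has the sign of $\cos(2\pi p/L)-\kappa$.
\item If $r=1$ or $\xi=\xi_+$, then $G<0$.
\item If $r>0$ and $G=0$, then the sequence is $L$-periodic, $Z_0<\xi<Z_1$, and its phase is $\theta$.
\end{enumerate}
\end{prop}
\noindent\textit{Proof:} See Appendix.\qed

\section{Continua of equilibria on a ring}
The \emph{ring system} is \eqref{eq:model} with $n\geq3$, indices taken modulo $n$, $\delta_i^k=\delta^k$ for all $i$, and $\beta_2^k>0$. Its nonzero weights are
\[
a^1_{i,i-1}=a^1_{i,i+1}=b^1_{i,i-1,i+1}=1,\qquad a^2_{ij}=b^2_{ij\ell}=1\qquad\text{for all }i,j,\ell .
\]
Its equilibria depend on the six rates only through the \emph{normalized rates}
\[
a_1=2\beta_1^1/\delta^1,\qquad b_1=\beta_2^1/\delta^1,\qquad a_2=n\beta_1^2/\delta^2,\qquad b_2=n^2\beta_2^2/\delta^2 .
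\]
Put $\lambda(\eta)=a_2\eta+b_2\eta^2$. By Lemma~\ref{lem:reduce}, $(x,y)$ is an equilibrium if and only if
\begin{equation}\label{eq:ring}
x\text{ solves \eqref{eq:rec} with }\gamma=(\tau,a_1,b_1,0),\qquad y=\frac{\tau-1}{\tau}(\one-x),\qquad\text{where }\tau=1+\lambda(\langle y\rangle).
\end{equation}
We call an equilibrium \emph{uniform} if $x$, and hence $y$, is a multiple of $\one$. The sufficient conditions for tristability in \cite[Proposition~1]{gracy} become
\begin{equation}\label{eq:tri}
a_k<1,\qquad a_k+b_k/2>2\qquad(k=1,2).
\end{equation}

Under \eqref{eq:tri}, the function $\tau(\xi)=(1-\xi)(a_1+b_1\xi)$ increases up to its maximum at $\xi_{\rm f}=(b_1-a_1)/(2b_1)$, and $\tau(0)<1<\tau(1/2)$. Let $\xi_0\in(0,\xi_{\rm f})$ solve $\tau(\xi_0)=1$. For $\xi\in[\xi_0,\xi_{\rm f}]$, the parameter $\gamma(\xi)=(\tau(\xi),a_1,b_1,0)$ is admissible, with roots $0$, $\xi$ and $2\xi_{\rm f}-\xi$. Formula \eqref{eq:kappa} becomes
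\begin{equation}\label{eq:kring}
\kappa(\xi)=\frac{a_1+b_1\xi}{(1-\xi)(a_1+2b_1\xi)} .
\end{equation}
We use \eqref{eq:kring} as the definition of $\kappa(\xi)$ on all of $(0,1)$. The denominator minus the numerator is $2b_1\xi(\xi_{\rm f}-\xi)$, so $\kappa(\xi)<1$ exactly when $\xi<\xi_{\rm f}$.

\begin{theorem}\label{thm:ring}
Consider the ring system with any positive rates.
\begin{enumerate}[label=\roman*)]
\item If $n\leq6$, every equilibrium is uniform. For any $n$, every nonuniform boundary equilibrium lies on a smooth closed curve of boundary equilibria.
\item Such a curve exists if \eqref{eq:tri} holds and $\cos(2\pi/n)>\kappa(\xi_0)$. For fixed normalized rates satisfying \eqref{eq:tri}, this is the case for all large $n$.
\item At every nonuniform coexistence equilibrium, $J$ is singular and $s(J)>0$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof of statement i):} Apply Proposition~\ref{prop:porism} to \eqref{eq:ring}. A nonuniform boundary equilibrium has $y=\zero$ and $\tau=1$, and every $n$-periodic solution in $(0,1)$ with $\tau=1$ gives a boundary equilibrium.

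\medskip\noindent\textit{Proof of statement ii):} Apply Proposition~\ref{prop:shoot} with $L=n$, $p=1$ and $\gamma=\gamma(\xi_0)$. The function $G$ is positive at $r=0$ and negative at $r=1$. A zero in between gives a nonconstant periodic solution with $\tau=1$. The last claim holds because $\kappa(\xi_0)<1$.

\medskip\noindent\textit{Proof of statement iii):} Near the equilibrium, regard $\tau=1+\lambda(\langle y\rangle)$, $\dot x_i$ and $\dot y_i$ as functions of the state. From \eqref{eq:model},
\[
\tau\dot x_i-F_i(x)\,\dot y_i/\delta^2=(1-x_i)F_i(x)-\delta^1\tau x_i .
\]
The right side is $\delta^1$ times \eqref{eq:resid}, with $z=x$. Summing \eqref{eq:identity} around the ring gives the identity
\[
\sum_i\zeta_i\big(\tau\dot x_i-F_i(x)\,\dot y_i/\delta^2\big)=0,\qquad \zeta_i=\frac{(w_i+Q)(w_{i+1}-w_{i-1})}{w_{i-1}w_iw_{i+1}} .
\]
Differentiating at the equilibrium yields a left null vector of $J$ whose first $n$ entries are $\tau\zeta_i$. The numbers $w_{i+1}-w_{i-1}$ sum to zero. They do not all vanish, since Proposition~\ref{prop:porism} excludes period $2$. So the $\zeta_i$ take both signs. Hence $J$ is singular, and $s(J)\neq0$ by Lemma~\ref{lem:perron}.\qed

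\begin{remark}
It is asserted before \cite[Theorem~1]{gracy} that a continuum of equilibria cannot be confined to the boundary. Statement ii) shows that, with HOI, it can. The theorem itself concerns coexistence equilibria and is not contradicted.
\end{remark}

We now turn to the existence of nonuniform coexistence equilibria. We work in the region
\begin{equation}\label{eq:region}
a_1<1,\qquad a_2<1,\qquad \frac1{b_1}+\frac1{b_2}\leq\frac14 ,
\end{equation}
which lies inside \eqref{eq:tri} because it forces $b_k>4$. A uniform coexistence equilibrium $(\xi\one,\eta\one)$ satisfies $a_1+b_1\xi=a_2+b_2\eta=1/(1-\xi-\eta)$. This common value is a root of the concave quadratic
\[
\chi(\sigma)=\sigma\Big(1-\frac{\sigma-a_1}{b_1}-\frac{\sigma-a_2}{b_2}\Big)-1 .
\]
Under \eqref{eq:region} we have $\chi(1)<0<\chi(2)$, so the roots satisfy $1<\sigma_1<2<\sigma_2$. Put $\xi_j=(\sigma_j-a_1)/b_1$. Then $\tau(\xi_j)=1+\sigma_j(\sigma_j-a_2)/b_2>1$, so $\xi_0<\xi_j<1$. Put $\kappa_j=\kappa(\xi_j)>0$. Since $\xi_1<(2-a_1)/b_1<\xi_{\rm f}$, we have $\kappa_1<1$.

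\begin{theorem}\label{thm:coexist}
Consider the ring system with normalized rates satisfying \eqref{eq:region}.
\begin{enumerate}[label=\roman*)]
\item If $\cos(2\pi p/n)$ lies strictly between $\kappa_1$ and $\kappa_2$ for some integer $1\leq p\leq n/2$, then $\mathcal E$ contains a continuum.
\item If $2b_1b_2\neq a_1(a_1+b_1)(b_1+b_2)$, then $\mathcal E$ contains a continuum for all sufficiently large $n$.
\item There is a nonempty open set of normalized rates for which $\mathcal E$ contains a continuum for every $n\geq7$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof of statement i):} Fix $\theta\in(-\pi/2,0)$ and apply Proposition~\ref{prop:shoot} with $L=n$ and $\gamma=\gamma(\xi)$. This gives continuous functions $G$ and $Z=(Z_0,\dots,Z_{n-1})$ on the rectangle $\mathcal R=[\xi_0,\xi_{\rm f}]\times[0,1]$. Let $\eta=\eta(\xi)\geq0$ solve $1+\lambda(\eta)=\tau(\xi)$, and define
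\[
\Phi(\xi,r)=(1-\langle Z\rangle)(a_2+b_2\eta)-\tau(\xi).
\]
We claim that $\Phi$ and $G$ have a common zero in the interior of $\mathcal R$.

On the sides $r=1$ and $\xi=\xi_{\rm f}$ we have $G<0$. On the side $\xi=\xi_0$ we have $\eta=0$, so $\Phi\leq a_2-1<0$. On the side $r=0$, put $\sigma=a_1+b_1\xi=\tau(\xi)/(1-\xi)>1$ and $\hat\eta=(\sigma-a_2)/b_2>0$. Then $\Phi=(1-\xi)b_2(\eta-\hat\eta)$, which has the sign of
\[
\lambda(\eta)-\lambda(\hat\eta)=(1-\xi)\sigma-1-\hat\eta\sigma=\chi(\sigma).
\]
So on this side $\Phi$ can vanish only at $\xi_1$ and $\xi_2$. Exactly one index $j$ has $\kappa_j<\cos(2\pi p/n)$. For that index, $\xi_j\in(\xi_0,\xi_{\rm f})$, $G(\xi_j,0)>0$, and $\Phi(\cdot,0)$ changes sign at $\xi_j$. The other root either lies outside $[\xi_0,\xi_{\rm f}]$ or has $G<0$.

Hence the image of the boundary of $\mathcal R$ under $(\Phi,G)$ avoids the origin. It meets the half-line $\{0\}\times(0,\infty)$ exactly once, and crosses it there. Its winding number about the origin is $\pm1$, which proves the claim.

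At the common zero, $Z$ is $n$-periodic and $\eta>0$. Put $x=Z$ and $y=\lambda(\eta)(\one-x)/\tau(\xi)$. The equation $\Phi=0$ says that $\langle y\rangle=\eta$, so \eqref{eq:ring} holds. Both $x$ and $y$ are nonzero, so $(x,y)\in\mathcal E$. This equilibrium determines $\eta$, hence $\xi$, hence the phase of $x$, which is $\theta$. Different values of $\theta$ thus give different equilibria, and $\mathcal E$ is infinite.

\medskip\noindent\textit{Proof of statement ii):} From \eqref{eq:kring},
\[
b_1/\kappa_j=3a_1+2b_1-2\sigma_j-a_1(a_1+b_1)/\sigma_j .
\]
So $\kappa_1=\kappa_2$ exactly when $2\sigma_1\sigma_2=a_1(a_1+b_1)$. Since $\sigma_1\sigma_2=b_1b_2/(b_1+b_2)$, this is the excluded case. Otherwise, as $0<\kappa_1<1$, the interval between $\kappa_1$ and $\kappa_2$ contains an open subinterval of $(0,1)$. For all large $n$, that subinterval contains some $\cos(2\pi p/n)$.

\medskip\noindent\textit{Proof of statement iii):} Take $a_1=a_2=1/5$ and $b_1=b_2=99/5$, an interior point of \eqref{eq:region}. Then $\sigma_1=11/10$, $\sigma_2=9$, $\xi_1=1/22$ and $\xi_2=4/9$. Hence
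\[
\kappa_1=\tfrac{121}{210}<0.58<\cos\tfrac{2\pi}7,\qquad \cos\tfrac\pi7<0.91<\tfrac{81}{89}=\kappa_2 .
\]
These inequalities persist for nearby normalized rates. For $n\geq7$, the integer $p=\lfloor n/7\rfloor$ satisfies $\pi/7<2\pi p/n\leq2\pi/7$, so statement i) applies.\qed

Theorem~\ref{thm:coexist} answers question~\ref{q1} in the negative. There are only two uniform coexistence equilibria, so by Theorem~\ref{thm:ring} both conclusions of \cite[Theorem~1]{gracy}, finiteness and nonsingularity, fail on an open set of rates. Theorem~\ref{thm:ring} also shows that $n\geq7$ is optimal in statement iii).

\section{The number of generic parameters needed for finiteness}
In the ring system all nodes are alike. We next show that seven such nodes are enough, and that the remaining nodes can be almost arbitrary.

Let $d$ be an integer with $1\leq d\leq n/7$. Choose $d$ disjoint \emph{blocks} of seven nodes, and call their union the \emph{core}. Order each block cyclically, and write $i^-$ and $i^+$ for the neighbors of $i$ in its block.

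\begin{theorem}\label{thm:seven}
Consider system~\eqref{eq:model}, and suppose that the following hold for $k=1,2$:
\begin{enumerate}[label=\alph*)]
\item for $i$ in the core, $a_{ij}^k=b_{ij\ell}^2=1$ for all $j,\ell\in[n]$, and the only nonzero entry of $B_i^1$ is $b^1_{i\,i^-i^+}=1$;
\item for $i$ outside the core, $0<a_{ij}^k\leq1$ for all $j$, and $B_i^k$ is any nonnegative matrix;
\item every $\delta_i^k$ lies in $[1,2]$, and $\delta_i^k$ is the same for all $i$ in the core;
\item $\beta_2^k\geq100$ and $0<\beta_1^k\leq1/(20n\beta_2^k)$.
\end{enumerate}
Then $\dim\mathcal E\geq d$.
\end{theorem}
\noindent\textit{Proof:} Fix $\theta_1,\dots,\theta_d\in(-\pi/2,0)$. We use Brouwer's theorem to find an equilibrium with phase $\theta_j$ on block $j$. Put $b=\beta_2^1$. Let $\eta^*>0$ solve $\eta^*(\beta_1^2+\beta_2^2\eta^*)=1$, so that $\eta^*\leq1/10$. Let $\mathcal B$ be the compact convex set of all $(x,\hat y,\eta,r)$ with
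\[
x\in[0,1]^n,\quad \one^\top x\geq0.9/b,\quad \hat y\geq\zero,\quad \one^\top\hat y=1,\quad \eta\in[0,\eta^*],\quad r\in[0,1]^d .
\]
The state of virus~2 will be $y=\eta\hat y$. Define
\[
\hat H_i=\beta_1^2(A^2\hat y)_i+\beta_2^2\,\eta\,\hat y^\top B_i^2\hat y,\qquad \tau_i=\delta_i^1(1+\eta\hat H_i/\delta_i^2),
\]
so that $H_i(y)=\eta\hat H_i$. On the core, $\hat H_i=\beta_1^2+\beta_2^2\eta$, and the $\tau_i$ share a value $\tau\in[1,4]$. On each block, the second equation of \eqref{eq:reduce} is \eqref{eq:rec} with $\gamma=(\tau,0,b,c)$ and $c=\beta_1^1\one^\top x$.

We check that this $\gamma$ is admissible. Put $t=\tau/b\in[1/b,1/25]$. Then $0<c/b\leq t^2/20$ and $1.1t\leq0.044$. We have $\psi(0)>0>\psi(1)$, and
\[
\psi(0.9t)/b\leq(0.05+0.81-0.9)\,t^2<0,\qquad \psi(1.1t)/b\geq(0.956\cdot1.21-1.1)\,t^2>0 .
\]
So $\psi$ has three simple roots in $(0,1)$, and $0.9t<\xi<1.1t$. By \eqref{eq:kappa},
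\begin{equation}\label{eq:small}
\kappa<\frac1{1.8\cdot0.956^2}<0.61<\cos\frac{2\pi}7 .
\end{equation}

For block $j$, apply Proposition~\ref{prop:shoot} with $L=7$, $p=1$ and phase $\theta_j$, and evaluate at $(\gamma,r_j)$. Call the resulting value $G_j$, and let $x'$ equal $(Z_0,\dots,Z_6)$ on that block. By \eqref{eq:small}, $G_j>0$ when $r_j=0$. Also $G_j<0$ when $r_j=1$. Outside the core, put $x_i'=F_i(x)/(\tau_i+F_i(x))$. Then $x'\in[0,1)^n$ and $\one^\top x'\geq Z_1\geq\xi>0.9/b$.

Next put
\[
y_i'=\frac{(1-x_i')\hat H_i}{\delta_i^2+\eta\hat H_i},\qquad M=\one^\top y'>0 .
\]
If $\eta=0$, then $M\leq n\beta_1^2<1$. If $\eta=\eta^*$, consider a core node with $x_i'=Z_0\leq0.044$. It has $\eta\hat H_i=1$ and $\hat H_i\geq10$, so $M\geq9.56/3>1$.

With $\Pi$ denoting the nearest-point projection onto $[0,\eta^*]$ or $[0,1]$ as appropriate, the map
\[
(x,\hat y,\eta,r)\mapsto\Big(x',\ y'/M,\ \Pi(\eta+1-M),\ \big(\Pi(r_j+G_j)\big)_{j\in[d]}\Big)
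\]
sends $\mathcal B$ continuously into itself, so it has a fixed point. By the signs found above, neither $\eta$ nor any $r_j$ is then at an endpoint of its interval. Hence $M=1$ and every $G_j=0$. So $x$ is $7$-periodic with phase $\theta_j$ on block $j$, and $(x,\eta\hat y)$ satisfies \eqref{eq:reduce} at every node. As $x\neq\zero$ and $\eta>0$, it belongs to $\mathcal E$.

Finally, $\gamma$ is a smooth function of the state $(x,y)$, and $\xi$ is a simple root. The vector of the $d$ phases is therefore a smooth function on an open set containing all the equilibria just constructed. The image of $\mathcal E$ under this function contains $(-\pi/2,0)^d$. Smooth images of manifolds of dimension less than $d$ have measure zero in $\mathbb R^d$. By Lemma~\ref{lem:sa}, $\dim\mathcal E\geq d$.\qed

For $d=1$, the continuum persists when the four infection rates vary together with all healing rates and all incoming weights of the other $n-7$ nodes. So neither half of \cite[Theorem~1]{gracy}, on healing rates or on pairwise weights, remains true if seven nodes are exempt. The next result shows that this is close to the worst case.

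\begin{theorem}\label{thm:upper}
Consider system~\eqref{eq:model} under Assumption~\ref{as}, with $n\geq2$.
\begin{enumerate}[label=\roman*)]
\item We always have $\dim\mathcal E\leq n-1$. If all parameters are fixed except $n-1$ of the healing rates $\delta_i^1$, then $\mathcal E$ is finite for almost all values of these rates.
\item Fix all parameters except $\beta_1^1$. For all but finitely many values of $\beta_1^1$, only finitely many coexistence equilibria have $s(J)\leq0$, and each of them has $s(J)<0$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof of statement i):} We may assume that the fixed rate is $\delta_1^1$. For any $y\gg\zero$, put
\[
u_i(y)=\delta_i^2y_i/H_i(y)>0,\qquad x(y)=\one-y-u(y),\qquad P(y)=u_1(y)F_1(x(y))-\delta_1^1x_1(y).
\]
These rational functions do not involve $\delta_2^1,\dots,\delta_n^1$. Every $(x,y)\in\mathcal E$ has $x=x(y)$ and $P(y)=0$.

We claim that $P$ is not identically zero. If $\beta_2^1B_1^1\neq0$, take $y=t\one$ with $t\to\infty$. Then $u(y)$ is bounded and $x(y)/t\to-\one$. Eventually $F_1(x(y))>0>x_1(y)$, and so $P(y)>0$. If $\beta_2^1B_1^1=0$, then $F_1(x(y))\leq F_1(\one)$ because $x(y)\leq\one$. Take $y=(t,1,\dots,1)$ with $t\to0$. As $A^2$ is irreducible and $n\geq2$, $H_1(y)$ stays bounded away from zero. Thus $u_1\to0$ and $x_1\to1$, and eventually $P(y)<0$.

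Hence $V=\{y\gg\zero:x(y)\gg\zero,\ P(y)=0\}$ has dimension at most $n-1$, and so does $\mathcal E$. Define $\Delta:V\to\mathbb R^{n-1}$ by $\Delta_i=u_iF_i(x)/x_i$ for $i=2,\dots,n$. Then $\mathcal E$ is in bijection with the fiber of $\Delta$ over $(\delta_2^1,\dots,\delta_n^1)$. Split $V$ into manifolds as in Lemma~\ref{lem:sa}. By Sard's theorem, almost every fiber meets each of them in a discrete set. That set is semialgebraic, so it is finite.

\medskip\noindent\textit{Proof of statement ii):} The set of $(\beta_1^1,x,y)$ with $(x,y)\in\mathcal E$ and $s(J)=0$ is semialgebraic. Suppose that $\beta_1^1$ takes infinitely many values on it. Then $\beta_1^1$ is nonconstant on one of the manifolds in Lemma~\ref{lem:sa}, so the set contains a smooth curve parametrized by $\beta_1^1$. Differentiating the equilibrium equations along this curve shows that the range of $J$ contains
\[
\big(\diag(\one-x-y)A^1x,\ \zero\big).
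\]
The first $n$ entries of this vector are positive. By Lemma~\ref{lem:perron} it is not orthogonal to the left kernel of $J$, a contradiction. So, apart from finitely many values of $\beta_1^1$, no coexistence equilibrium has $s(J)=0$. Those with $s(J)<0$ are isolated and form a semialgebraic set, so they are finite in number.\qed

\begin{corollary}\label{cor:count}
Let $N(n)$ be the least $N$ with the following property. For every system~\eqref{eq:model} on $n$ nodes and every set of $N$ nodes, $\mathcal E$ is finite for almost all healing rates $\delta_i^1,\delta_i^2$ at those nodes, the other parameters being fixed. Then
\[
n-6\leq N(n)\leq n-1\qquad\text{for all }n\geq7 .
\]
\end{corollary}
\noindent\textit{Proof:} Theorem~\ref{thm:seven} with $d=1$ rules out every $N\leq n-7$. The parameters for which $\mathcal E$ has a nonisolated point form a semialgebraic, hence measurable, set. The upper bound therefore follows from Theorem~\ref{thm:upper}~i) and Fubini's theorem.\qed

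Corollary~\ref{cor:count} answers question~\ref{q2} up to an additive constant. Theorem~\ref{thm:upper}~ii) answers question~\ref{q3}: for a generic value of one infection rate, continua of coexistence equilibria can occur only among the unstable ones.

\begin{remark}
A linear number of nodes is needed even if they may be chosen after inspecting the hypergraph. Take $d=\lfloor n/7\rfloor$ in Theorem~\ref{thm:seven}. Any set of fewer than $d$ nodes misses some block. The theorem then applies with that block alone as the core, because the nodes of the other blocks satisfy b).
\end{remark}

\section{Examples}
\textit{Example 1:} Take the ring system with $n=7$ and
\[
\delta^1=\delta^2=1,\qquad \beta_1^1=1/10,\qquad \beta_2^1=99/5,\qquad \beta_1^2=1/35,\qquad \beta_2^2=99/245 .
\]
These give the normalized rates in the proof of Theorem~\ref{thm:coexist}~iii), and they satisfy \eqref{eq:tri}. The uniform coexistence equilibria are $x=y=\frac1{22}\one$ and $x=y=\frac49\one$. There is also a continuum of nonuniform coexistence equilibria, each unstable with a singular Jacobian. Here $\xi_0\approx0.043$ and $\kappa(\xi_0)\approx0.58<\cos(2\pi/7)$, so there is a closed curve of boundary equilibria as well. Both continua persist under every sufficiently small change of the six rates.

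\medskip\noindent\textit{Example 2:} This example explains why Theorem~\ref{thm:coexist} assumes \eqref{eq:region} rather than \eqref{eq:tri}. The rates $a_k=0.2$, $b_k=5$ satisfy \eqref{eq:tri}, but $\chi(\sigma)=-0.4\sigma^2+1.08\sigma-1$ has no real root. So there is no uniform coexistence equilibrium. The same calculation applies to a single node with unit weights, $\delta_1^k=1$, $\beta_1^k=0.2$ and $\beta_2^k=5$, where it gives $\mathcal E=\emptyset$. The tristability conditions alone therefore do not guarantee a coexistence equilibrium, contrary to \cite[Proposition~4]{gracy}. We have not used that proposition.

\section{Conclusion}
We examined how far the generic finiteness theorem for the bivirus SIS model with HOI can be strengthened. It does not extend to generic scalar rates, because a ring with unit weights carries continua of equilibria for an open set of them. For $n\geq7$, one node can always be exempted from genericity without losing finiteness, whereas seven nodes in general cannot. The exact value of $N(n)$ between $n-6$ and $n-1$ remains to be found. We also do not know whether continua can persist under all small changes of the rates when the hypergraphs are undirected, when both viruses share one hypergraph, or when there are no HOI.

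\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:shoot}}
We start the recurrence on a ray from the constant solution $\xi$, and measure how far the orbit turns by a discrete Pr\"ufer angle.

\medskip\noindent\textit{The sequence $Z_i$.} Consider the ray $(v_0,v_1)=\varrho(\sin\theta,\cos\theta)$, $\varrho\geq0$. It meets $\mathcal S$ in a closed segment, possibly a single point. On this segment, for $\varrho>0$, we have $w_0<w_*<w_1$. Hence $g(w_0)<w_*^2<w_1^2$ and $g(w_1)>w_*^2>w_0^2$. By \eqref{eq:K} and symmetry, $\partial K/\partial w_1>0$ and $\partial K/\partial w_0<0$. So $K$ increases strictly along the segment.

By Lemma~\ref{lem:K}, $K\leq h^*$ at the start of the segment and $K\geq h^*$ at its end. Thus exactly one value $\varrho^*\geq0$ gives a point of $\mathcal S$ with $K=h^*$, and $\varrho^*=0$ exactly when $\xi=\xi_+$. The roots of $\psi$ depend continuously on the admissible parameter $\gamma$. So $\varrho^*$ is a locally bounded function of $\gamma$ with closed graph, and is therefore continuous.

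Start the recurrence at $\varrho=r\varrho^*$, and let $Z_i$ be the resulting solution in the original variable. By Lemma~\ref{lem:K}~iii) the orbit stays in $\mathcal U$. This proves statement i) and the continuity of the $Z_i$.

\medskip\noindent\textit{The function $G$.} Write $f(v)=q(v)v$, where $q(v)=\int_0^1f'(tv)\,dt>1$ and $q(0)=2\kappa$. Define
\[
e_0=\sin\theta,\qquad e_1=\cos\theta,\qquad e_{i+1}=q(v_i)e_i-e_{i-1}.
\]
Then $v_i=r\varrho^*e_i$, and $(e_i,e_{i+1})$ is never zero. We define angles $\vartheta_i$, with $\vartheta_0=\theta$, such that $(e_i,e_{i+1})$ is a positive multiple of $(\sin\vartheta_i,\cos\vartheta_i)$. To pass from $\vartheta_{i-1}$ to $\vartheta_i$, first add $\pi/2$, which turns $(e_{i-1},e_i)$ into $(e_i,-e_{i-1})$. Then follow the angle continuously along the segment $(e_i,\,t\,q(v_i)e_i-e_{i-1})$, $0\leq t\leq1$. This segment avoids the origin. Along it the angle changes by less than $\pi$, and its derivative is a positive multiple of $-e_i^2$. Thus each $\vartheta_i$ is continuous in $(\gamma,r)$, and
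\begin{equation}\label{eq:step}
-\pi/2<\vartheta_i-\vartheta_{i-1}\leq\pi/2 .
\end{equation}
Put $G=\vartheta_L-\vartheta_0-2\pi p$.

Suppose that $G\geq0$, so that $\vartheta_L>3\pi/2$. By \eqref{eq:step}, the first $\vartheta_i$ above $\pi/2$ lies in $(\pi/2,\pi]$, and the first $\vartheta_j$ above $3\pi/2$ lies in $(3\pi/2,2\pi]$. Therefore
\begin{equation}\label{eq:signs}
G\geq0\quad\Longrightarrow\quad e_0<0,\quad e_1>0,\quad e_{i+1}<0,\quad e_{j+1}>0\quad\text{for some }0<i<j .
\end{equation}

\medskip\noindent\textit{Statement ii).} Suppose more generally that $r\varrho^*=0$. Then all $v_i$ vanish, and $e_{i+1}=2\kappa e_i-e_{i-1}$. If $\kappa=1$, then $e_i$ is affine in $i$, so $G<0$ by \eqref{eq:signs}, as required.

Otherwise write $\kappa=\cos\omega$ with $0<\omega<\pi/3$. The linear map that sends $(\sin\phi,\cos\phi)$ to $(\sin\phi,\sin(\phi+\omega))$ has determinant $\sin\omega>0$. It acts on angles by an increasing homeomorphism $\Lambda$ of $\mathbb R$ with $\Lambda(\phi+\pi)=\Lambda(\phi)+\pi$. Choose $\phi$ with $\Lambda(\phi)=\theta$. Then $e_i$ is a fixed positive multiple of $\sin(\phi+i\omega)$, so $\vartheta_i$ and $\Lambda(\phi+i\omega)$ agree modulo $2\pi$. The increments of the second sequence lie in $(0,\pi)$, so by \eqref{eq:step} the two sequences are equal. Hence
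\[
G=\Lambda(\phi+L\omega)-\Lambda(\phi+2\pi p).
\]
This has the sign of $\omega-2\pi p/L$, which is the sign of $\cos(2\pi p/L)-\kappa$.

\medskip\noindent\textit{Statement iii).} If $\xi=\xi_+$, then $\varrho^*=0$ and $\kappa=1$, a case just treated. Let $\xi<\xi_+$ and $r=1$, so that the solution is nonconstant and has level $h^*$. Suppose that $G\geq0$. By \eqref{eq:signs}, the sequence has a local maximum $w_m>w_*$ and a local minimum $w_{m'}<w_*$, with $m,m'\geq1$. Lemma~\ref{lem:K}~iv) gives $K_0(w_m)\geq h^*$ and $K_0(w_{m'})\geq h^*$.

If $h^*=K_0(w_+)$, then $w_m=w_+$ by Lemma~\ref{lem:K}~i), and $w_{m\pm1}=w_+$ by Lemma~\ref{lem:K}~ii). The solution is then constant, a contradiction. If $h^*=K_0(w_-)$, the same argument applies at $m'$. So $G<0$.

\medskip\noindent\textit{Statement iv).} Let $r>0$ and $G=0$. By statement iii), $\varrho^*>0$. So $Z_0<\xi<Z_1$, and the phase is $\theta$. Since $\vartheta_L=\theta+2\pi p$, the point $(v_L,v_{L+1})$ lies on the starting ray. It also lies in $\mathcal S$ and has the same value of $K$ as $(v_0,v_1)$. As $K$ increases strictly along that segment, the two points coincide. The solution is therefore $L$-periodic.\qed

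\end{document}
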